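# THE COMPUTATIONAL COST OF AMBIGUOUS LABELS FOR ROUNDED LINEAR PREDICTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much computation is needed to learn from ambiguous labels. Each example carries an arbitrary set of at most $\ell$ candidate labels, one of them correct. The learner must predict lists of at most $L$ labels that miss the correct one with probability at most $\epsilon$. Our targets are linear functions of $d$ variables rounded to the nearest integer, the input distribution is arbitrary, and $\ell\ge2$ is fixed. Polynomially many examples suffice for this class as soon as $L\ge\ell$. We show that statistical query learning has a different threshold, at exactly $L=3\ell-3$.

For every $L\ge3\ell-3$, we give a learner that runs in time $d^{O_\ell(1+\log(1/\epsilon)/\log L)}$, up to factors polynomial in $L$, $1/\epsilon$ and the bit length. It uses only statistical queries. When $\epsilon\le1/(5000L)$ and $d\ge(5L\log(1/\epsilon))^8$, no statistical query learner improves this exponent by more than a factor depending on $\ell$.

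For $L\le3\ell-4$, at sufficiently small inverse-polynomial error and sufficiently high fixed confidence, statistical query learners need cost $2^{\Omega_\ell(\sqrt d)}$. In the same regime, all learners need time $2^{d^{\Omega(1)}}$ if Learning with Errors is subexponentially hard.

## 1 INTRODUCTION

Can a learner make use of ambiguous labels in a reasonable amount of time? In the model of Anonymous (2026), a training input comes with a *bag* of at most $\ell$ labels. One is correct, and nothing is assumed about the others. At a new input the learner returns a list of at most $L$ labels, which should include the correct one. That work gives a combinatorial condition under which width $L=\ell$ already suffices, and bounds the number of examples. Its learners enumerate exponentially many candidates, and it leaves running time aside.

We address running time for linear regression with responses recorded to the nearest integer. With exact labels, this class is learned by linear programming. With bags, it has polynomial sample complexity at width $\ell$. Any further price is therefore a computational cost of ambiguity.

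Fitting the data is not enough in this model. If every bag contains zero, the zero function fits perfectly, yet the target may be another function that uses the remaining candidates on a small region. The learner has to cover every target that explains the bags, and it cannot observe its own errors.

### 1.1 MAIN RESULTS

Throughout, $\ell\ge2$ is fixed, every bag contains the correct label, and input coordinates and weights have absolute value at most $W$. For every $L\ge3\ell-3$, Theorem 3.1 gives a learner with error $\epsilon$ and failure probability $\delta$ that runs in time

$$\left(d^{\,1+\log(1/\epsilon)/\log L}\cdot\frac L\epsilon\cdot\log\frac{2W}\delta\right)^{C_\ell}.$$

This is quasi-polynomial at width $3\ell-3$. It is polynomial at width $\max\{3\ell-3,\lceil\epsilon^{-c}\rceil\}$, for every fixed $c>0$. The learner can be run with statistical queries.

The trade-off is optimal in that model. Define the *query cost* as the number of queries divided by their tolerance. Theorem 5.1 shows that bags of size two already force query cost at least

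$$\frac14\,d^{\,\log(1/\epsilon)/(4\log(5000L))}\qquad\left(\epsilon\le\frac1{5000L},\quad d\ge\big(5L\log(1/\epsilon)\big)^8\right).$$

The width $3\ell-3$ is also optimal. For $L\le3\ell-4$ and failure probability $1/(16\ell^2)$, Theorem 6.1 requires query cost $2^{\Omega_\ell(\min\{\sqrt d,\,1/\epsilon\})}$. It also converts any learner at these widths, with sufficiently small inverse-polynomial error, into an algorithm for Learning with Errors (LWE). Under subexponential LWE, the threshold thus holds for unrestricted algorithms.

For example, take $\epsilon=1/d$, $4\ell^2\le W\le2^d$, failure probability $1/(16\ell^2)$, and large $d$. The theorems give the following picture.

| Prediction width | Sample complexity | Optimal query cost |
|---|---|---|
| $\ell\le L\le3\ell-4$ | polynomial | at least $2^{\Omega_\ell(\sqrt d)}$ |
| $3\ell-3\le L\le d^{1/9}$ | polynomial | $d^{\Theta_\ell(\log d/\log L)}$ |
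| $L\ge d^{1/9}$ | polynomial | polynomial |

Two further reductions apply to unrestricted algorithms. For general multiclass linear classifiers, no polynomial width permits polynomial-time learning, assuming LWE is hard for arbitrarily large polynomial moduli (Proposition B.1). For our class, a polynomial-time learner at any constant width would distinguish $k$-juntas from random labels in time $n^{O(\sqrt k)}2^{O(k)}$ (Proposition B.2).

Our constant $C_\ell$ is exponential in $\ell$, and we do not determine its optimal growth. We do not treat bags that omit the target.

### 1.2 Related work

The closest work is Anonymous (2026), from which we take the model. We also use its bags of the form $\{0,c\}$, its observation that one law can be clean for several targets, and its rounding to the $L$ heaviest labels. Timothee Cour, Ben Sapp, and Ben Taskar (Cour et al., 2011), and Liping Liu and Thomas Dietterich (Liu & Dietterich, 2014), learn from candidate sets when wrong candidates cannot persist. Cheng et al. (2023) study regression from candidate sets. Moses Charikar and Chirag Pabbaraju (Charikar & Pabbaraju, 2023) characterize list learnability from exact labels, and Pabbaraju (2026) determines its sample complexity. Hanneke et al. (2026) characterize learning when several labels are correct.

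When a bag contains the exact value $\langle w,x\rangle$, the equation $\prod_{b\in B}(\langle w,x\rangle-b)=0$ can be linearized. This idea appears in work of Sigal Ar, Richard Lipton, Ronitt Rubinfeld, and Madhu Sudan (Ar et al., 1992), and of Sanjeev Arora and Rong Ge (Arora & Ge, 2011). Rounding destroys the equation, and Theorem 5.1 shows that the query exponent can then no longer depend on $\ell$ alone. The list-decodable regression algorithm of Karmalkar et al. (2019) requires anti-concentrated inputs. Ghosh et al. (2022) study list prediction for mixtures of regressions, where the loss is observable.

**Sources of the techniques.** Our predictor uses the Christoffel function, a classical tool for locating the support of a measure (Lasserre et al., 2022). Determinant potentials are familiar from the second-order perceptron (Cesa-Bianchi et al., 2005). Lemma 4.1 is a real analogue of the separating polynomials modulo prime powers of Babai et al. (2001). The query lower bounds use moment matching (Diakonikolas et al., 2017), a level-by-level Fourier estimate in the spirit of Diakonikolas et al. (2023), and the orthogonality argument of Blum et al. (1994). Quadratic features in lattice reductions appear in Klivans & Sherstov (2009). Covering a hard function by many simple one-sided hypotheses underlies the hardness of reliable learning (Kalai et al., 2012).

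Section 2 fixes the model. Section 3 states the upper bound, and Section 4 proves it. Sections 5 and 6 prove the matching exponent and the width threshold. Appendix A completes the case $(\ell,L)=(2,3)$, and Appendix B gives the two further reductions.

## 2 THE MODEL AND QUERY COST

Fix integers $d,W\ge2$. Let $X=\mathbb Z^d\cap[-W,W]^d$, and define

$$H_{d,W}=\{h_w:w\in[-W,W]^d\},\qquad h_w(x)=\left\lfloor\langle w,x\rangle+\tfrac12\right\rfloor .$$

The weights are real. Labels are integers of absolute value at most $W_1=dW^2$.

An observation is a pair $(x,B)$ drawn from an unknown law $Q$, where $B$ is a nonempty set of at most $\ell$ labels. The law is *clean* for $h$ if $h(x)\in B$ almost surely. The learner returns a function $M$ with $|M(x)|\le L$ everywhere, and its risk is

$$R_h(M)=\Pr_{(x,B)\sim Q}\{h(x)\notin M(x)\}.$$

It has error $\epsilon$ and failure probability $\delta$ if $\Pr\{R_h(M)>\epsilon\}\le\delta$ for every $h\in H_{d,W}$ and every law clean for $h$. Running time counts the bit operations needed to train and to evaluate $M$ at one input.

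A statistical query learner (Kearns, 1998) receives no examples. It submits functions $\varphi(x,B)\in[-1,1]$ and receives $\mathbb E_Q\varphi$ up to an adversarial error of at most $\tau\le1$. If it makes at most $m$ queries, its query cost is $m/\tau$. Its computation is unrestricted in our lower bounds.

The function $h_w$ is determined by the signs of at most $(2W+1)^d(2W_1+2)$ affine functions of $w$. Hence $\log|H_{d,W}|=O(d^2\log(dW))$. The deletion dimension of Anonymous (2026) is at most $\log_2|H_{d,W}|$, because a witness on $n$ inputs contains at least $2^n$ traces. Theorem 3.1 of that paper therefore gives sample complexity polynomial in $d$, $\log W$, $1/\epsilon$ and $\log(1/\delta)$ at width $\ell$.

Logarithms without a subscript are natural.

## 3 LEARNING ABOVE THE WIDTH THRESHOLD

Width $3\ell-3$ permits quasi-polynomial time, and larger widths reduce the exponent in proportion to $\log L$.

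**Theorem 3.1** (Upper bound for general output width)**.** *Let $\ell\ge2$, $L\ge3\ell-3$, and $0<\epsilon,\delta<1/2$. There is a statistical query learner for $H_{d,W}$ with width $L$, error $\epsilon$ and failure probability $\delta$ whose query cost and running time are at most*

$$\left(d^{\,1+\log(1/\epsilon)/\log L}\cdot\frac L\epsilon\cdot\log\frac{2W}\delta\right)^{C_\ell}.\tag{1}$$

*The constant $C_\ell$ depends only on $\ell$. The same bound holds for the sample size and running time of a learner receiving iid observations.*

### 3.1 The construction from a positive definite matrix

The learner stores a positive definite matrix $A$, indexed by monomials in the unknown weights. At an input $x$, the inverse of $A$ defines a norm on univariate polynomials. A point $z$ is *heavy* if no polynomial equal to one at $z$ has small norm. We regard heavy points as plausible values of $\langle w,x\rangle$ and build the list from them.

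After seeing a bag, the learner subtracts from $A$ a quadratic form that is large at every target it may just have missed. It also adds a form that is small at every target consistent with the bag. The added form is chosen large enough that $\det A$ does not decrease. Since $A$ stays positive definite, no consistent target can be missed often. This handles all targets together, without deciding which candidate was correct.

A suitable form to add always exists. If all heavy points are near the bag, the missed candidates are light, and a small constant polynomial pays for them. Otherwise some heavy point is far from the bag, and we use a polynomial that equals one there and is tiny near every candidate. The degree of this polynomial determines the exponent in (1).

## 4 PROOF OF THE UPPER BOUND

Put

$$r=\max\left\{1,\left\lfloor\frac{L-\ell}{2\ell}\right\rfloor\right\},\qquad\gamma=(2r)^{-p},\qquad D=19^\ell p,\qquad K=3\ell(D+1)^2,$$

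where $p$ is the least positive integer such that

$$60K(L+1)\gamma\le\epsilon.\tag{2}$$

For (2), it suffices that $2^{p/2}\ge60K$ and $(2r)^{p/2}\ge(L+1)/\epsilon$. Since $L\le5\ell r$, we have $\log L=O_\ell(\log(2r))$. Consequently

$$D=O_\ell\left(1+\frac{\log(1/\epsilon)}{\log L}\right).\tag{3}$$

### 4.1 A polynomial separating a point from a bag

The gaps within a bag can have very different sizes, so the product $\prod_{b\in B}(t-b)$ need not be small near its own roots. We compensate by giving distant candidates higher multiplicity.

**Lemma 4.1.** *Let $B$ be a bag, and let $z$ satisfy $\operatorname{dist}(z,B)\ge r\ge1$. There is a polynomial $g$ of degree at most $D$ with $g(z)=1$ and $|g(t)|\le\gamma$ whenever $\operatorname{dist}(t,B)\le2/3$.*

*Proof.* Order the bag as $b_1,\dots,b_k$ so that the distances $r_j=|b_j-z|$ are nondecreasing. Define

$$\phi_j(t)=1-\frac{(t-z)^2}{r_j^2+4/9},\qquad m_j=9\cdot19^{j-1},\qquad g=\Big(\prod_{j=1}^k\phi_j^{m_j}\Big)^p.\tag{4}$$

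Then $g(z)=1$ and $\deg g=p(19^k-1)\le D$.

Suppose $|t-b_j|\le2/3$, so that $|t-z|\in[r_j-2/3,\ r_j+2/3]$. The $j$th factor satisfies

$$|\phi_j(t)|\le\frac{12r_j}{9r_j^2+4}\le(2r_j)^{-1/9}.$$

The second inequality holds at $r_j=1$ because $(12/13)^9<1/2$. It persists because the derivative of $\log(12u/(9u^2+4))$ with respect to $\log u$ is at most $-5/13$ for $u\ge1$.

For $i>j$, we have $(t-z)^2\le(r_i+2/3)^2\le2(r_i^2+4/9)$, so $|\phi_i(t)|\le1$. For $i<j$, the fraction in $\phi_i(t)$ is at most $25r_j^2/13$, so $|\phi_i(t)|\le(2r_j)^2$. Finally,

$$-\frac{m_j}9+2\sum_{i<j}m_i=-1.$$

Hence $|g(t)|\le(2r_j)^{-p}\le\gamma$. □

### 4.2 Heavy points and the predicted list

Consider polynomials of degree at most $D$ in $w_1,\dots,w_d$ and one further variable $\xi$. We identify them with their coefficient vectors in $\mathbb R^N$, where $N=\binom{d+1+D}D\le(d+2)^D$. For a univariate polynomial $f$ of degree at most $D$, let $f^x$ be the coefficient vector of $f(\langle w,x\rangle+\xi)$. When $x$ is fixed, write $[f]=f^x(f^x)^\top$.

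Fix an input $x$ and a positive definite $N\times N$ matrix $A$. Define

$$\|f\|^2=\operatorname{tr}(A^{-1}[f]),\qquad\lambda(z)=\min\{\|f\|^2:\deg f\le D,\ f(z)=1\},$$

and let $f_z$ be the minimizer. The map $f\mapsto f^x$ is injective, so $\|\cdot\|$ is a Euclidean norm. If $G$ is its Gram matrix and $\psi(z)=(1,z,\dots,z^D)^\top$, then

$$1/\lambda(z)=\psi(z)^\top G^{-1}\psi(z),\qquad f_z=\lambda(z)G^{-1}\psi(z).\tag{5}$$

Taking $f=1$ shows that $\lambda(z)\le\|1\|^2$.

The set of heavy points is

$$P=\left\{z\in\tfrac13\mathbb Z:\ |z|\le W_1+\tfrac13,\ \ \lambda(z)>\gamma\|1\|^2\right\}.$$

Let $Y_P$ be the set of their nearest integers. Call a bag *compatible* if $\operatorname{dist}(z,B)<r$ for every $z\in P$. The next lemma is the source of the number $3\ell-3$.

**Lemma 4.2.** *If $L\ge3\ell-3$, there is a list $M_A(x)$ of size at most $\max\{L,2\ell\}$ that either contains $Y_P$ or contains every compatible bag.*

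*Proof.* If $|Y_P|\le L$, return $Y_P$. Assume now that $|Y_P|>L$. The points at distance less than $r$ from a given integer round to at most $2r+1$ labels. If $r\ge2$, then $\ell(2r+1)\le L$, so no bag is compatible and we return the empty list.

If $r=1$, a bag is compatible exactly when it meets every integer interval $I_z=\{\lfloor z\rfloor,\lceil z\rceil\}$ with $z\in P$. No set of at most $\ell-1$ integers meets all these intervals, since that would give $|Y_P|\le3(\ell-1)\le L$.

Repeatedly select a remaining interval with the smallest right endpoint, and discard all intervals containing that endpoint. The selected intervals are disjoint, and their right endpoints meet every $I_z$. Thus at least $\ell$ intervals are selected. A compatible bag has one label in each of the first $\ell$, and has room for no other label. We return the union of these $\ell$ intervals. □

We have $2\ell\le L$ unless $(\ell,L)=(2,3)$. In that case Appendix A removes the fourth label.

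By (5), $P$ is defined by one univariate polynomial inequality of degree $2D$. It is therefore a union of at most $2D+1$ runs of consecutive grid points. For rational $A$, Sturm sequences and bisection find the endpoints of these runs in polynomial time. From the endpoints we can compute $M_A(x)$, test a bag for compatibility, and find a heavy point witnessing incompatibility.

### 4.3 An observable matrix update

Let $\mathbf m(w,\xi)\in\mathbb R^N$ be the vector of monomials. For a target $h_w$ and a symmetric matrix $S$, define

$$\Phi_w(S)=3\int_{-1/6}^{1/6}\mathbf m(w,\xi)^\top S\,\mathbf m(w,\xi)\,d\xi .$$

This functional is linear, and it is nonnegative on positive semidefinite matrices. It is used only in the analysis.

With $t=\langle w,x\rangle$, the value $\Phi_w([f])$ is the average of $f^2$ on $[t-1/6,\ t+1/6]$. The $j$th orthonormal Legendre polynomial for this average is bounded by $\sqrt{2j+1}$ on the interval. Cauchy–Schwarz gives

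$$f(z)^2\le(D+1)^2\,\Phi_w([f])\qquad(|z-t|\le1/6).\tag{6}$$

Say that $A$ *fails* on $(x,B)$ if $B$ is incompatible or $h_w(x)\notin M_A(x)$. Put $\Gamma=(3W_1)^{2D}/\gamma$.

**Lemma 4.3.** *From a rational positive definite $A$ and an observation $(x,B)$, one can compute in polynomial time a symmetric matrix $U$ with*

$$-A/2\preceq U\preceq A,\qquad\operatorname{tr}U\le2\Gamma.$$

*For every $w$ with $h_w(x)\in B$, it satisfies $\Phi_w(U)\le2\gamma$ and*

$$\mathbf 1\{A\text{ fails on }(x,B)\}\le K\big(2\gamma-\Phi_w(U)\big)+\log_2\frac{\det(A+U)}{\det A}.\tag{7}$$

*Proof.* We first choose a set $Z$ of at most $3\ell$ grid points and a rank-one positive semidefinite matrix $C$ such that

$$\Phi_w(C)\le\gamma,\qquad\operatorname{tr}(A^{-1}C)\ge\lambda(z)\quad(z\in Z).\tag{8}$$

If $B$ is compatible, take $Z=(B\setminus M_A(x))+\{-\frac13,0,\frac13\}$ and $C=\gamma[1]$. By Lemma 4.2, no point of $Z$ is heavy. This gives (8).

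If $B$ is incompatible, take $Z=B+\{-\frac13,0,\frac13\}$. Let $z'$ be the least heavy point with $\operatorname{dist}(z',B)\ge r$. Apply Lemma 4.1 at $z'$, and put $C=[g]/\gamma$. For $|\xi|\le1/6$, the value $\langle w,x\rangle+\xi$ is within $2/3$ of $h_w(x)\in B$, so $\Phi_w(C)\le\gamma$. Moreover,

$$\operatorname{tr}(A^{-1}C)=\|g\|^2/\gamma\ge\lambda(z')/\gamma>\|1\|^2\ge\lambda(z)$$

for every $z$. Thus (8) holds in this case as well.

Now set

$$F=\frac1{3\ell}\sum_{z\in Z}[f_z],\qquad u=\operatorname{tr}(A^{-1}F),\qquad v=\operatorname{tr}(A^{-1}C).$$

We have $v>0$, and $u\le v$ by (8). If $A$ fails, then $Z$ contains $h_w(x)+\{-\frac13,0,\frac13\}$. One of these three points is within $1/6$ of $\langle w,x\rangle$. By (6),

$$\mathbf 1\{A\text{ fails on }(x,B)\}\le K\Phi_w(F).\tag{9}$$

Define

$$U=\begin{cases}(2u/v)\,C-F,&u\le1/2,\\ C/v,&u>1/2.\end{cases}$$

In both cases $U\preceq2C$, so $\Phi_w(U)\le2\gamma$. Every positive semidefinite $S$ satisfies $S\preceq\operatorname{tr}(A^{-1}S)A$, which gives $-A/2\preceq U\preceq A$.

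If $u>1/2$, the rank-one update doubles the determinant, and (7) follows. If $u\le1/2$, put $A'=A+(2u/v)C$. Then $\det A'=(1+2u)\det A$ and $\operatorname{tr}(A'^{-1}F)\le u$. Applying $\prod_i(1-a_i)\ge1-\sum_ia_i$ to the eigenvalues of $A'^{-1}F$ gives

$$\frac{\det(A+U)}{\det A}\ge(1+2u)(1-u)\ge1.$$

Also $\Phi_w(F)\le2\gamma-\Phi_w(U)$, so (9) proves (7).

It remains to bound the trace. The coefficients of each $\phi_j^x$ have absolute sum at most $1+(dW+W_1+4/3)^2\le(3W_1)^2$. This norm is submultiplicative, and $g$ has at most $D/2$ such factors. Hence $\operatorname{tr}C\le\Gamma$ in both cases, and $\operatorname{tr}U\le2\Gamma$. Formulas (4) and (5) show that all quantities are rational and computable in polynomial time. □

### 4.4 Population updates, voting and the running time

*Proof of Theorem 3.1.* Let $Q$ be clean for $h_w$. Put $\kappa=\gamma/(NW^{2D})$, so that $\Phi_w(\kappa I)\le\gamma$. We start from $A_0=\kappa I$ and perform $T$ updates, with $T$ chosen below. Let $\overline U_i$ be the expectation under $Q$ of the matrix in Lemma 4.3, applied to $A_i$. We compute $A_{i+1}$ satisfying

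$$A_i+\overline U_i\ \preceq\ A_{i+1}\ \preceq\ (1+1/T)A_i+\overline U_i+\kappa I.\tag{10}$$

In particular $A_{i+1}\succeq A_i/2$ is positive definite.

**Implementing an update.** Take a rational triangular-diagonal factorization of $A_i$, and round each pivot up to an integer power of four. This gives a rational matrix $S$ with $A_i\preceq SS^\top\preceq4A_i$. The entries of $S^{-1}US^{-\top}$ lie in $[-1,1]$.

Query their expectations, obtaining a rational symmetric matrix $E$ with entrywise error at most $\tau=1/(8NT)$. Its error in operator norm is at most $N\tau$, so

$$\overline U_i\preceq S(E+N\tau I)S^\top\preceq\overline U_i+A_i/T.$$

Add the middle matrix to $A_i$, round the entries to the nearest multiples of $\kappa/N$, and add $(\kappa/2)I$. The last two operations together add a matrix between $0$ and $\kappa I$. This proves (10).

**The two potentials.** Write $\Phi_i=\Phi_w(A_i)\ge0$. By (10),

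$$\Phi_{i+1}\le(1+1/T)\Phi_i+\Phi_w(\overline U_i)+\gamma.\tag{11}$$

Since $\Phi_0\le\gamma$ and $\Phi_w(\overline U_i)\le2\gamma$, we get $\Phi_i\le e(1+3T)\gamma\le11\gamma T$ for $i\le T$. Rearranging and summing (11) gives

$$-\sum_{i<T}\Phi_w(\overline U_i)\le\gamma+11\gamma T+\gamma T\le13\gamma T.$$

The same recursion for traces, with $N\kappa\le\Gamma$, gives $\operatorname{tr}A_i\le11\Gamma T$. The arithmetic–geometric mean inequality then yields

$$\frac{\det A_T}{\det A_0}\le\left(\frac{11\Gamma T}{N\kappa}\right)^N.$$

Concavity and monotonicity of $\log\det$ imply $\mathbb E\log\det(A_i+U)\le\log\det A_{i+1}$. Taking expectations in (7) and summing, we obtain

$$\frac1T\sum_{i<T}\Pr_Q\{A_i\text{ fails}\}\le15K\gamma+\frac NT\log_2\frac{11\Gamma T}{N\kappa}\le\frac\epsilon{2(L+1)}.\tag{12}$$

The last inequality uses (2) and a choice of $T$ polynomial in $N$, $L/\epsilon$ and $\log W$.

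**Voting.** Suppose $(\ell,L)\ne(2,3)$, so every $M_{A_i}$ has width at most $L$. Let $M(x)$ consist of the $L$ labels occurring most often in $M_{A_0}(x),\dots,M_{A_{T-1}}(x)$, with a fixed rule for ties. If fewer labels occur, take all of them. The relative frequencies sum to at most $L$, so an omitted label has frequency at most $L/(L+1)$. Therefore

$$R_{h_w}(M)\le\frac{L+1}T\sum_{i<T}R_{h_w}(M_{A_i})\le\epsilon.\tag{13}$$

For $(\ell,L)=(2,3)$, we apply the same vote to the lists constructed in Appendix A.

**Accounting.** Every entry of $A_i$ is a multiple of $\kappa/(2N)$ of absolute value at most $11\Gamma T$, so bit lengths remain polynomial. There are at most $TN^2$ queries. Query cost and running time are polynomial in $N$, $L/\epsilon$ and $\log W$, and (3) gives (1).

Given iid observations, answer each query using $O(\tau^{-2}\log(TN^2/\delta))$ fresh examples, truncating each query value to a multiple of $\tau/2$. By Hoeffding's inequality, all answers are accurate to $\tau$ with probability at least $1-\delta$. □

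## 5 THE COMPUTATIONAL COST OF AMBIGUITY

The exponent in Theorem 3.1 is necessary for statistical queries. The hard laws use bags of size two, and the zero function is consistent with all of them.

**Theorem 5.1** (Query lower bound at general prediction width)**.** *Let $L\ge\ell\ge2$, $0<\epsilon\le1/(5000L)$, and $d\ge(5L\log(1/\epsilon))^8$. Every statistical query learner for $H_{d,W}$ with width $L$, error $\epsilon$ and failure probability at most $1/3$ has query cost at least*

$$\frac14\,d^{\,\log(1/\epsilon)/(4\log(5000L))}.$$

In this range $L\le\min\{d,1/\epsilon\}$, and hence $1/\epsilon\le d^{\log(1/\epsilon)/\log L}$. If also $L\ge3\ell-3$ and $W\le2^d$, Theorems 3.1 and 5.1 determine the optimal query cost at any fixed failure probability at most $1/3$. It is

$$\exp\left(\Theta_\ell\left(\frac{\log d\cdot\log(1/\epsilon)}{\log L}\right)\right).$$

For the rest of this section, put

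$$p=\left\lfloor\frac{\log(1/\epsilon)}{\log(5000L)}\right\rfloor,\qquad s=42pL,\qquad\mu=\frac p{s+p},\qquad\alpha=\frac12(621L)^{-p}.$$

The hypotheses give $p\ge1$, $d\ge s^8$, and $\epsilon<\alpha/4$.

### 5.1 A rare label with no low-order trace

We place mass $\alpha$ at a large value of a hidden sum. We then cancel its effect on the first $p$ moments by adjusting values that all round to zero.

**Lemma 5.2.** *For each $c\in[2L]$, there is a probability law $\pi_c$ on $\{0,\dots,10p\}\cup\{21pc\}$ that gives mass $\alpha$ to $21pc$ and has the same first $p$ moments as $\operatorname{Bin}(s,\mu)$.*

*Proof.* The binomial mass function is $b(u)=\binom su(p/s)^u(1+p/s)^{-s}$. The bounds $(s/u)^u\le\binom su\le(es/u)^u$ give

$$b(z)\ge e^{-p}\quad(0\le z\le p),\qquad b(u)\le(ep/u)^u\quad(u\ge1).$$

Let $e_0,\dots,e_p$ be the Lagrange polynomials for the nodes $0,\dots,p$. For $u>p$,

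$$|e_z(u)|\le\frac{u^p}{z!\,(p-z)!}\le(2eu/p)^p.$$

Write $\delta_u$ for the unit mass at $u$. The signed measure $\nu_u=\delta_u-\sum_ze_z(u)\delta_z$ annihilates every polynomial of degree at most $p$. Hence

$$\pi_c=b-\sum_{u>10p}b(u)\nu_u+\alpha\nu_{21pc}$$

has total mass one and the required moments, support and atom. Only its nonnegativity at $0,\dots,p$ remains to be checked.

For $v\ge10$ we have $2e^2v(2e/v)^v\le1$, since the left side is decreasing and is below $1/2$ at $v=10$. Taking $v=u/p$ gives $e^pb(u)|e_z(u)|\le2^{-u}$ for $u>10p$. Also

$$e^p\alpha|e_z(21pc)|\le\alpha(84e^2L)^p\le1/2.$$

Therefore $\pi_c(z)\ge e^{-p}(1-2^{-10p}-1/2)>0$. □

Let $P_0$ be the law of $d$ independent $\operatorname{Bernoulli}(\mu)$ bits. For a law $\pi$ on $\{0,\dots,s\}$ and a set $S\subseteq[d]$ of size $s$, define $P_{S,\pi}$ as follows. Draw the number of ones in $S$ from $\pi$, and place them uniformly. Draw the remaining bits independently as under $P_0$.

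**Lemma 5.3.** *Suppose $\pi$ has the same first $k\ge0$ moments as $\operatorname{Bin}(s,\mu)$. For every $f:\{0,1\}^d\to[-1,1]$ and a uniformly random $S$ of size $s$,*

$$\mathbb E_S\left|\mathbb E_{P_{S,\pi}}f-\mathbb E_{P_0}f\right|\le2d^{-(k+1)/4}.$$

*Proof.* Expand $f$ in the $P_0$-orthonormal basis $\chi_I=\prod_{i\in I}(x_i-\mu)/\sqrt{\mu(1-\mu)}$. We have $|\chi_I|\le s^{|I|/2}$.

Under $P_{S,\pi}$, the mean of $\chi_I$ vanishes if $I\not\subseteq S$. It also vanishes if $1\le|I|\le k$. Indeed, a product of $j\le k$ distinct bits in $S$ has mean $\mathbb E_{u\sim\pi}\binom uj/\binom sj=\mu^j$.

A fixed set of size $j$ lies in $S$ with probability $\binom sj/\binom dj$. Parseval's identity gives $\sum_{|I|=j}|\widehat f(I)|\le\binom dj^{1/2}$. The expected difference is therefore at most

$$\sum_{j=k+1}^ss^{j/2}\binom sj\binom dj^{-1/2}\le\sum_{j>k}\left(\frac{s^2}{\sqrt d}\right)^j\le2d^{-(k+1)/4}.$$

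Here we used $\binom sj\le s^j$, $\binom dj\ge(d/s)^j$, and $d\ge s^8$. □

### 5.2 The hard observation laws

*Proof of Theorem 5.1.* Under $Q_S$, choose $c$ uniformly from $[2L]$, draw $x\sim P_{S,\pi_c}$, and display $B=\{0,c\}$. Let $h_S$ have weight vector $\mathbf 1_S/(21p)$. Its label is zero when $\sum_{i\in S}x_i\le10p$, and is $c$ when this sum equals $21pc$. Thus $Q_S$ is clean for $h_S$. Under the reference law $Q_0$, the bag has the same distribution and $x\sim P_0$ is independent of it.

Consider a learner making $m$ queries of tolerance $\tau$. Let the oracle for $Q_S$ return the $Q_0$-expectation whenever this is a legal answer, and the true expectation otherwise. Fix the learner's randomness, and run it with $Q_0$-expectations. This fixes its queries and its output $M$ independently of $S$.

Apply Lemma 5.3 with $k=p$ for each $c$, and average over $c$. By Markov's inequality, the actual run differs from this run for at most a fraction $2md^{-(p+1)/4}/\tau$ of the sets $S$.

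Considering only the atom in each $\pi_c$ gives

$$R_{h_S}(M)\ge\alpha\,\mathbb E_c\Pr_{x\sim P_{S,\delta_{21pc}}}\{c\notin M(x)\}.$$

If $x$ were drawn from $P_0$, the expectation would be at least $1/2$, because $|M(x)|\le L$. By Lemma 5.3 with $k=0$, it is at least $1/4$ for all but a fraction $8d^{-1/4}<1/6$ of the sets $S$. Outside this exceptional fraction, $R_{h_S}(M)\ge\alpha/4>\epsilon$.

Averaging the success guarantee over $S$ and the learner's randomness gives

$$\frac23\le\frac{2m}\tau\,d^{-(p+1)/4}+\frac16.$$

Thus $m/\tau\ge d^{(p+1)/4}/4$, and the definition of $p$ finishes the proof. □

## 6 THE WIDTH THRESHOLD

Below width $3\ell-3$, a list cannot hold $\ell-1$ well-separated labels together with all their neighbours. A target lying very close to a rounding boundary can then encode a hard problem.

We recall the LWE problem (Regev, 2009). Let $q$ be prime, let $\beta\ge1$ be an integer, and fix an error law on the integers in $[-\beta,\beta]$. An LWE sample with secret $\sigma$ is a pair $(u,b)$, where $u$ is uniform in $\{0,\dots,q-1\}^n$ and $b=\langle\sigma,u\rangle+\eta\bmod q$ for an independent error $\eta$. The task is to distinguish such samples from samples with an independent uniform $b$.

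By *subexponential LWE* we mean the following assumption. For some $q=\operatorname{poly}(n)$, some error law with $q/\beta\to\infty$, and some $c>0$, no algorithm running in time $2^{n^c}$ has constant advantage for a uniform secret. The usual choice of error law is a truncated discrete Gaussian.

**Theorem 6.1** (Hardness below the threshold)**.** *Let $2\le\ell\le L\le3\ell-4$, and consider width-$L$ learners for $H_{d,W}$ with error $\epsilon$ and failure probability $\delta\le1/(16\ell^2)$.*

*(a) If $W\ge4\ell^2$ and $\min\{\sqrt d,1/\epsilon\}$ is sufficiently large in terms of $\ell$, every statistical query learner has query cost at least $2^{c_\ell\min\{\sqrt d,\,1/\epsilon\}}$, where $c_\ell>0$ depends only on $\ell$.*

*(b) Let $q\ge64\beta\ell^2$ be prime, and put $d=\binom{n+2}2$, $W=q^2$, and $\epsilon=1/(32\ell nq^2)$. Any learner running in time $T$ gives an LWE distinguisher running in time $T\cdot\operatorname{poly}(n,\log q)$, with advantage at least $1/(4\ell)$ for every nonzero secret. Under subexponential LWE, therefore, $T\ge2^{d^{\Omega(1)}}$.*

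The proof assembles the learner's guarantees for many targets into one guarantee that can be tested.

**Lemma 6.2.** *Suppose one law is clean for targets $h_1,\dots,h_k$, and let $E_1,\dots,E_k$ be disjoint sets of inputs. The output $M$ of a learner with error $\epsilon$ and failure probability $\delta$ satisfies*

$$\mathbb E\sum_{i=1}^k\Pr_x\{x\in E_i,\ h_i(x)\notin M(x)\}\le k\epsilon+\delta.$$

*This also holds for a statistical query learner with any fixed legal oracle.*

*Proof.* The distribution of $M$ does not depend on which $h_i$ is regarded as the target. The $i$th term is at most $\epsilon$ with probability at least $1-\delta$, and is always at most $\Pr(E_i)$. Its expectation is at most $\epsilon+\delta\Pr(E_i)$. Sum over $i$. □

*Proof of Theorem 6.1.* Put $J=2(\ell-1)$. Call $3,6,\dots,3(\ell-1)$ the base labels, and enumerate their neighbours $3i\pm1$ as $y_0,\dots,y_{J-1}$. These are $3\ell-3$ distinct labels in total.

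**The common construction.** Let $q\ge J$. Consider any joint law of a vector $u\in\{0,\dots,q-1\}^n$ and a colour $c\in\{0,\dots,J-1\}$. Let $x$ list the monomials of degree at most two in $u$, padded with zeros if necessary. Display the bag

$$B=\{3,6,\dots,3(\ell-1)\}\cup\{y_c\}.$$

Every list of width $L$ omits a base label or a neighbour. Suppose $c$ is independent of $u$ and takes each value with probability at least $1/(2\ell)$. Then every width-$L$ function satisfies

$$\Pr\{B\not\subseteq M(x)\}\ge\frac1{2\ell}.\tag{14}$$

For a general joint law, fix $\sigma\in\{0,\dots,q-1\}^n$, and put $V=nq^2$. Call $v\in\{0,\dots,V-1\}$ *decisive* if the integer equality $\langle\sigma,u\rangle=v$ almost surely forces a particular colour. Write the label of that colour as $3i+\zeta$, with $\zeta=\pm1$, and consider

$$t_v(u)=3i+\zeta\left(\frac12+\frac{\frac12-(\langle\sigma,u\rangle-v)^2}{2V^2}\right).$$

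This is a linear function of $x$, with coefficients of absolute value at most $3\ell$. The bracket lies in $(1/2,1)$ when $\langle\sigma,u\rangle=v$, and in $(0,1/2)$ otherwise. Thus $t_v$ rounds to $y_c$ in the first case and to the base label $3i$ in the second.

When $W\ge\max\{q^2,3\ell\}$, the law is therefore clean for one target in $H_{d,W}$ per decisive value. It is also clean for each constant base label. Apply Lemma 6.2 to the decisive values, and separately to each base label. For $\epsilon\le1/(32\ell V)$, we obtain

$$\begin{aligned}\mathbb E\Pr\{B\not\subseteq M(x)\}&\le(V+\ell)\epsilon+\ell\delta+\Pr\{\langle\sigma,u\rangle\text{ is not decisive}\}\\&\le\frac1{8\ell}+\Pr\{\langle\sigma,u\rangle\text{ is not decisive}\}.\end{aligned}\tag{15}$$

**Statistical queries.** Take $q=J$ and $n=\min\{\lfloor\sqrt d\rfloor,\lfloor1/(32\ell J^2\epsilon)\rfloor\}$. For $n\ge4$, the quadratic features fit in $d$ coordinates. For $\sigma\in\{0,1\}^n$, let $Q_\sigma$ have uniform $u$ and $c=\langle\sigma,u\rangle\bmod J$. Every value is decisive. Let $Q_0$ have independent uniform $u$ and $c$.

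For $f(u,c)\in[-1,1]$ and $\omega=e^{2\pi\mathrm i/J}$,

$$\mathbb E_{Q_\sigma}f-\mathbb E_{Q_0}f=\sum_{a=1}^{J-1}\mathbb E_{Q_0}\left[f\,\omega^{a(\langle\sigma,u\rangle-c)}\right].$$

Distinct pairs $(a,\sigma)$ give distinct characters of $\mathbb Z_J^{n+1}$. Cauchy–Schwarz and Parseval's identity yield

$$\sum_\sigma|\mathbb E_{Q_\sigma}f-\mathbb E_{Q_0}f|^2\le J.\tag{16}$$

Use the oracle from Section 5.2 and fix the learner's randomness. The run with $Q_0$-expectations fixes at most $m$ queries and an output $M$. Apply (16) to these queries with threshold $\tau$, and to $\mathbf 1\{B\not\subseteq M(x)\}$ with threshold $1/(8\ell)$. Outside a set of at most $J(m/\tau^2+64\ell^2)$ secrets, the learner returns this $M$, and (14) gives

$$\Pr_{Q_\sigma}\{B\not\subseteq M(x)\}\ge\frac3{8\ell}.$$

By (15), this can happen for at most one third of the secrets, on average over the learner's randomness. Hence $J(m/\tau^2+64\ell^2)\ge2^{n-1}$. For large $n$ we get $m/\tau\ge\sqrt m/\tau=\Omega_\ell(2^{n/2})$, proving (a).

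**Learning with Errors.** Give a sample $(u,b)$ the colour $c=\lfloor Jb/q\rfloor$. Train the learner, and test whether $B\subseteq M(x)$ on one fresh sample. If the learner exceeds its time or width bound, use the empty list.

For uniform $b$, each colour has probability at least $1/J-1/q\ge1/(2\ell)$, so (14) applies.

For LWE samples, a value $v$ is decisive whenever all residues within $\beta$ of $v$ have the same colour. There are $J$ cyclic boundaries between colours, so this excludes at most $2\beta J$ residues. For a nonzero secret, $\langle\sigma,u\rangle\bmod q$ is uniform. The last probability in (15) is therefore at most $2\beta J/q\le1/(16\ell)$. The advantage is at least $1/(2\ell)-3/(16\ell)>1/(4\ell)$, proving (b). □

## A BAGS OF SIZE TWO AND LISTS OF SIZE THREE

We complete Theorem 3.1 for $(\ell,L)=(2,3)$. This is the only case that uses an external learning algorithm.

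**Theorem A.1** (Blum et al., 1998)**.** *Under any distribution on points of $\mathbb R^n$ with $b$-bit coordinates, halfspaces can be learned to error $\epsilon'$ by a statistical query algorithm whose query cost and running time are polynomial in $n$, $b$ and $1/\epsilon'$.*

The error of a binary classifier can itself be queried. Repetition and validation therefore reduce the failure probability to any $\delta'$, at a cost logarithmic in $1/\delta'$.

Fix one of the matrices $A_i$. By the proof of Lemma 4.2, a list $M_{A_i}(x)$ with four labels has the form $\{a,a+1,b,b+1\}$ with $a+2\le b$. Every compatible bag has one label in each of the two pairs. Put

$$f_1(t)=(t-a-\tfrac12)(t-a-\tfrac32)(t-b-\tfrac12),\qquad f_2(t)=(t-a-\tfrac12)(t-b-\tfrac12).$$

Since $X$ is finite, there is a $\xi>0$ such that $t=\langle w,x\rangle+\xi$ satisfies $|t-h_w(x)|<1/2$ at every input. Each possible bag then determines one sign, whichever of its labels is correct:

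| Bag | $\{a,b\}$ | $\{a+1,b+1\}$ | $\{a+1,b\}$ | $\{a,b+1\}$ |
|---|---|---|---|---|
| Sign | $f_1(t)<0$ | $f_1(t)>0$ | $f_2(t)<0$ | $f_2(t)>0$ |

Convert an observation with a four-label list and a compatible bag into the example $f_j^x$, labelled with the sign in the table. Convert every other observation into the positive example $1^x$. Since $f_j(t)=\langle\mathbf m(w,\xi),f_j^x\rangle$, one halfspace labels all these examples correctly. Their bit lengths are polynomial. By Theorem A.1, we learn a classifier with error at most $\epsilon/8$ and failure probability $\delta/(2T)$.

At an input with a four-label list, apply the classifier to $f_1^x$ and $f_2^x$. The first answer selects one of the first two bags in the table, and the second answer selects one of the last two. The selected bags share a label, so their union has size three. Replace the list by this union, and leave shorter lists unchanged.

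The new list contains the target unless $A_i$ fails or the classifier errs on the converted observation. By (12), the new lists have average risk at most $\epsilon/8+\epsilon/8$. The vote in (13) multiplies this by at most four, giving risk at most $\epsilon$. The additional cost is absorbed in (1). □

## B TWO FURTHER REDUCTIONS

### B.1 Multiclass linear classifiers

Theorem 3.1 uses the fact that all labels are obtained by rounding one linear function. For classifiers $x\mapsto\arg\max_y\langle w_y,x\rangle$, wide lists give no comparable benefit. The error required below does not depend on $L$.

**Proposition B.1.** *Let $L\ge2$, and let $q\ge64\beta L$ be prime. Consider multiclass linear classifiers with $2L+1$ labels in dimension $\binom{n+2}2$, with inputs and weights of bit length $O(\log(nq))$. Suppose they can be learned from bags of size two in time $T$, with width $L$, error $1/(32n\beta)$ and failure probability $1/16$. Then LWE samples can be distinguished from uniform samples in time $T\cdot\operatorname{poly}(n,\log q)$, with advantage at least $1/4$, for every nonzero integer secret in $[-\beta,\beta]^n$.*

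Drawing the secret from the error law is as hard as drawing it uniformly (Applebaum et al., 2009). Hence hardness of LWE for arbitrarily large polynomial moduli rules out polynomial-time learning at every width polynomial in the dimension and $1/\epsilon$.

*Proof.* Use the quadratic features from Section 6, the colour $c=1+\lfloor2Lb/q\rfloor$, and the bag $\{0,c\}$. Put $t=\langle\sigma,u\rangle$. Call an integer *safe* if all residues within $\beta$ of it have the same colour. As in Section 6, $t$ is unsafe with probability at most $4\beta L/q\le1/16$.

The range of $t$ is covered by $2n\beta$ periods $[kq,(k+1)q)$. Within one period, the safe integers of colour $c$ form an interval $[a_c,b_c]$. Give label $c$ the score $(t-a_c+\frac12)(b_c+\frac12-t)$, and give label zero the score zero. These scores are linear in the features. The resulting classifier returns the observed colour on the safe values of this period, and zero elsewhere. The law is therefore clean for it.

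By Lemma 6.2, a fresh colour is missed with probability at most $1/16+1/16+1/16$. For uniform samples, it is missed with probability at least $1-L(1/(2L)+1/q)\ge31/64$. The difference exceeds $1/4$. □

### B.2 Constant width and juntas

A $k$-junta is a Boolean function of $n$ bits that depends on at most $k$ of them. Hardness of learning juntas was proposed as a cryptographic assumption by Blum et al. (1993). We know no algorithm that distinguishes every $k$-junta from random labels in time $n^{o(k)}$.

**Proposition B.2.** *Fix $L\ge2$. Suppose $H_{d,W}$ can be learned from bags of size two, with width $L$ and failure probability $1/8$, in time polynomial in $d$, $\log W$ and $1/\epsilon$. Then, under any input distribution, examples labelled by a $k$-junta can be distinguished from examples with independent uniform labels, with advantage at least $1/4$, in time $n^{O_L(\sqrt k)}2^{O_L(k)}$.*

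*Proof.* Put $j=\lceil\log_2(2L)\rceil$. Group the examples into blocks of $j$, encode the labels of a block as a colour $c\in[2^j]$, and display $\{0,c\}$. For a junta, each assignment $a$ to the $jk$ relevant bits of the block determines a colour $c(a)$.

A conjunction of $m$ literals can be approximated on the cube, to any fixed accuracy, by a polynomial of degree $O(\sqrt m)$ (Nisan & Szegedy, 1994). Thus the indicator of $a$ is within $2^{-j-2}$ of a multilinear polynomial $f_a$ of degree $D'=O_L(\sqrt k)$. The polynomial $c(a)f_a$ rounds to $c(a)$ on the assignment $a$, and to zero elsewhere. Möbius inversion bounds its coefficients by $2^{D'+j+1}$.

Use as features all monomials of degree at most $D'$ in the $jn$ input bits. The law is then clean for each of these $2^{jk}$ targets. Run the learner with $\epsilon=2^{-jk}/8$. By Lemma 6.2, it misses the colour of a fresh block with probability at most $1/4$. With independent uniform labels, every width-$L$ function misses it with probability at least $1/2$. □
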